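\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\ex}{ex}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Loc}{\mathcal L}

\title{Promise constraint satisfaction problems\\ for reducts of Henson graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi$ be a finite set of quantifier-free formulas in the language of graphs, and let $n\ge3$. Deciding whether given constraints from $\Psi$ can be satisfied in a $K_n$-free graph is the constraint satisfaction problem of a reduct of the $n$-th Henson graph. Every such problem is known to be in P or NP-complete. We ask whether a hard problem of this kind can become easy when the solution may contain larger cliques, and show that it cannot. Either the problem is in P, or for every finite $m\ge n$ it is NP-hard to distinguish instances with a $K_n$-free solution from instances with no $K_m$-free solution.

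It follows that for each $\Psi$, either a solution of least clique number can be found in polynomial time, or it is NP-hard to find a solution whose clique number is bounded by any fixed function of the optimum. For constraints that count edges we also allow the constraints to be relaxed, and find that tractability begins exactly above the Tur\'an density. The hardness results rest on the recent theorem of Fei, Minzer, and Wang on $4$-to-$1$ games with perfect completeness.
\end{abstract}

\section{Introduction}

\subsection{Promise constraint satisfaction problems}
Let $\Gamma$ be a structure with a finite relational signature. Its \emph{constraint satisfaction problem} $\CSP(\Gamma)$ asks whether a given conjunction of atomic formulas is satisfiable in $\Gamma$. If this is hard, one may settle for a solution in a more permissive structure $\Delta$ to which $\Gamma$ maps homomorphically. In the \emph{promise} problem $\PCSP(\Gamma,\Delta)$ one must accept the instances satisfiable in $\Gamma$ and reject those not satisfiable in $\Delta$. Hardness of this problem implies hardness of finding a solution in $\Delta$ for an instance satisfiable in $\Gamma$.

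A promise sometimes helps a great deal: given a satisfiable instance of positive 1-in-3-SAT, one can efficiently find a not-all-equal assignment~\cite{BG}. Showing that a promise does not help tends to be difficult, although there is an algebraic theory for finite structures~\cite{BBKO}. For example, the NP-hardness of colouring $3$-colourable graphs with any constant number of colours was established only in 2026~\cite{FMW}.

\subsection{Henson graphs and their reducts}
A \emph{graph formula} is a quantifier-free formula built from equality and an edge relation $E$. Fix a finite set $\Psi$ of graph formulas. An \emph{instance} is a conjunction of formulas from $\Psi$, applied to arbitrary variables. A \emph{solution} is a graph together with a satisfying assignment of vertices to the variables.

For $n\geq 3$, the \emph{Henson graph} $(H_n,E)$ is the countable homogeneous $K_n$-free graph into which all countable $K_n$-free graphs embed. A \emph{reduct} of it is a structure on $H_n$ whose relations are first-order definable in it, or equivalently, definable by graph formulas. Let $\Gamma_n=\Gamma_n(\Psi)$ be the reduct whose relations are defined by the members of $\Psi$. Then $\CSP(\Gamma_n)$ asks whether an instance has a $K_n$-free solution. Bodirsky, Martin, Pinsker, and Pongr\'acz~\cite{BMPP} proved that this problem is always in P or NP-complete. Their proof uses the Ramsey-theoretic method developed for the random graph in~\cite{BP}; see~\cite{MP} for a later general approach to such classifications.

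An example from~\cite{BMPP} is the formula $E(x,y)\vee E(u,v)$. Its problem is NP-complete for every $n$. Without a clique bound it is trivial, since one may insert all edges. So the clique bound is the only source of difficulty, which suggests the following question.
\begin{quote}
\emph{Suppose that an instance has a triangle-free solution. Can it be easier to find a $K_{100}$-free one? In general, what is the complexity of $\PCSP(\Gamma_n,\Gamma_m)$?}
\end{quote}
The relaxation is a generous one. The structure $\Gamma_n$ does not determine what the formulas say about tuples containing a $K_n$, and they may accept all such tuples. In $\Gamma_m$, a constraint can then be evaded by placing a $K_n$ on its variables.

We know of no earlier work on this question for $m>n$. The closest is that of Banakh, Barsukov, and Nakajima~\cite{BBN}, who study colourings of the vertices of a given graph without monochromatic cliques. There, enlarging the forbidden clique does turn hard problems into tractable ones. Other connections between promise problems and infinite domains are developed in~\cite{Mottet}.

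\subsection{Results}
Our main result is that for the Henson graphs the relaxation never helps.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a finite set of graph formulas and let $n\ge3$. Then either $\CSP(\Gamma_n)$ is in P, or $\PCSP(\Gamma_n,\Gamma_m)$ is NP-hard for every finite $m\ge n$.
\end{theorem}

The case $m=n$ is the dichotomy of~\cite{BMPP}. The border between the two alternatives is described in Theorem~\ref{thm:detailed}. For the associated optimisation problem we obtain the following.

\begin{corollary}\label{cor:opt}
For every finite set $\Psi$ of graph formulas, one of the following holds.
\begin{enumerate}
\item[(1)] A polynomial-time algorithm finds a solution of least clique number for every instance that has a solution.
\item[(2)] For every function $g\colon\mathbb N\to\mathbb N$, it is NP-hard to find a solution of clique number at most $g(\mathrm{opt})$, where $\mathrm{opt}$ is the least clique number of a solution.
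\end{enumerate}
\end{corollary}

If the constraints are relaxed as well, larger cliques can help. For $1\le a\le k$, let $R_{a,k}(x_1,y_1,\dots,x_k,y_k)$ state that $E(x_i,y_i)$ holds for at least $a$ indices $i$. Write $\ex(m,K_n)$ for the largest number of edges of a $K_n$-free graph on $m$ vertices.

\begin{theorem}\label{thm:turan}
Let $1\le a\le k$ and $3\le n\le m<\omega$, and consider
\[\PCSP\big((H_n,R_{a,k}),(H_m,R_{1,k})\big).\]
\begin{enumerate}
\item[(1)] The problem is in P if $\frac ak\binom m2>\ex(m,K_n)$. When $\frac ak>1-\frac1{n-1}$, this holds for all large $m$.
\item[(2)] If $\frac ak\le1-\frac1{n-1}$, the problem is NP-hard for every $m$.
\end{enumerate}
\end{theorem}

All our reductions start from $4$-to-$1$ games with perfect completeness, whose NP-hardness is the main theorem of the recent preprint~\cite{FMW}. A strong starting point is needed, because Theorem~\ref{thm:main} implies the hardness of approximate graph colouring (Section~\ref{sec:discussion}).

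\subsection{The strategy}
The proof in~\cite{BMPP} composes polymorphisms until they become simple. In a promise problem, polymorphisms map one structure to another and cannot be composed. Ramsey theory still makes them canonical on suitable regions, but different regions may behave in unrelated ways, with copies of $K_n$ excusing the conflicts. We turn many such conflicts into a $K_m$.

For this we use polymorphisms whose coordinates are moved by an action of $\Z$, and whose type is invariant under that action. We call them \emph{stationary homomorphisms}. Our main work is to show that they do not exist in the hard cases. There are two arguments, for the two sources of hardness. When hardness comes from the edges, we find a $K_m$ by a counting argument in a quasirandom graph. When it comes from equalities, we show that each value of the homomorphism depends on boundedly many input values, and play these against their translates.

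It remains to see that the absence of stationary homomorphisms implies NP-hardness. This step combines known techniques, and we do not claim it as a contribution, but we prove it in the form we need. It uses the colouring reduction of Dinur, Mossel, and Regev~\cite{DMR}, a construction of Haight~\cite{Haight}, and the loop-condition reductions of~\cite{BBKO}.

\subsection{Overview}
Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:stationary} analyses stationary homomorphisms and involves no complexity theory. Section~\ref{sec:pcsp} contains the reduction and the algorithms. In Section~\ref{sec:summary} we prove the results stated above and discuss their limits, and Section~\ref{sec:outlook} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $3\le n\le m<\omega$. We write $[k]=\{1,\dots,k\}$, and $[i,j]$ for an interval of integers. Graphs are undirected and loopless, and embeddings are induced embeddings. The relation $N$ holds between distinct non-adjacent vertices. The substructure of $\Gamma$ induced on $A$ is $\Gamma[A]$. A \emph{polymorphism} of $\Gamma$ is a homomorphism from a finite direct power of $\Gamma$ to $\Gamma$.

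\subsection{Types}
The \emph{type} of a map $f$ from a set $V$ to a graph is the function $\tp_f\colon V^2\to\{E,N,=\}$ recording which relation holds between $f(u)$ and $f(v)$. We use three simple facts for countable $V$.
\begin{itemize}
\item Whether a map from a structure on $V$ to a reduct of a Henson graph is a homomorphism depends only on its type.
\item A homomorphism to $\Gamma_m$ with $K_n$-free image has the same type as some homomorphism to $\Gamma_n$.
\item The types of maps $V\to H_m$ form a closed subset of the compact space $\{E,N,=\}^{V^2}$. So a family of conditions, each concerning the type on finitely many pairs, can be met if each finite subfamily can. We refer to this as \emph{compactness}.
\end{itemize}

\subsection{The tractable reducts}
Consider the following conditions on a reduct $\Gamma$ of $(H_n,E)$.
\begin{enumerate}
\item[(T1)] Some endomorphism of $\Gamma$ maps $H_n$ into an infinite independent set $Q$, and $\Gamma[Q]$ has a constant endomorphism or an injective binary polymorphism.
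\item[(T2)] Some polymorphism of $\Gamma$ is an embedding of $(H_n,E)^2$ into $(H_n,E)$.
\end{enumerate}
For finite signatures, each implies that $\CSP(\Gamma)$ is in P, by~\cite{BK} and~\cite[Proposition~4.6]{BMPP} respectively. We need the following structural facts from these papers. An injection $g\colon H_n^2\to H_n$ has \emph{behaviour $p_i$} if $E(g(u),g(v))\Leftrightarrow E(u_i,v_i)$ whenever $u_1\ne v_1$ and $u_2\ne v_2$.

\begin{proposition}[from~\cite{BK}]\label{prop:BK}
Suppose that a countably infinite structure is preserved by all permutations, and has neither a constant endomorphism nor an injective binary polymorphism. Then each of its binary polymorphisms is an injective function of one of its arguments.
\end{proposition}

\begin{proposition}[from~\cite{BMPP}]\label{prop:BMPP}
Let $\Gamma$ be a reduct of $(H_n,E)$ that has no endomorphism with independent image.
\begin{enumerate}
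\item[(1)] All endomorphisms of $\Gamma$ are graph embeddings, and all polymorphisms preserve $E$ and $N$.
\item[(2)] If a binary polymorphism depends on both arguments, then $\Gamma$ has an injective binary polymorphism.
\item[(3)] If an injective binary polymorphism has neither behaviour $p_1$ nor behaviour $p_2$, then $\Gamma$ satisfies \textup{(T2)}.
\end{enumerate}
\end{proposition}

Item~(1) is Proposition~3.1 and Lemma~3.3 of that paper, item~(2) is Lemma~3.6, and item~(3) is Proposition~3.12 together with the proof of Proposition~4.6.

\subsection{Stationary maps}
Let $p\ge2$. Let $X=X_p$ consist of all sets $M\subseteq\Z$, unbounded in both directions, in which consecutive elements differ by $p$ or $p+1$. We call the elements of $M$ \emph{markers}, and put
\[T_j:=\{M\in X\mid j\in M\}.\]
For a finite interval $I$, an \emph{$I$-cell} is a class of the equivalence relation $M\cap I=M'\cap I$ on $X$. A function on $X$ is \emph{local} if for some $I$ it is constant on all $I$-cells. In particular, it takes finitely many values. A subset of $X$ is local if its indicator function is. For $s\in\Z$ we shift functions and sets by
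\[\phi^s(M):=\phi(M-s),\qquad S^s:=\{M+s\mid M\in S\}.\]
Thus $T_j^s=T_{j+s}$.

Let $\Loc_p$ be the countable set of local functions $X\to H_n$. For a reduct $\Gamma$ of $(H_n,E)$, let $\Gamma^{(p)}$ be the structure on $\Loc_p$ in which a relation holds of a tuple if it holds at every $M\in X$. A map $f\colon\Loc_p\to H_m$ is \emph{stationary} if
\[\tp_f(\phi^1,\psi^1)=\tp_f(\phi,\psi)\qquad\text{for all }\phi,\psi\in\Loc_p.\]

\subsection{Achieving canonicity}
Let $(H_n,E,\prec)$ be the homogeneous linearly ordered $K_n$-free graph into which all countable ordered $K_n$-free graphs embed. Its automorphism group $\mathcal G$ is \emph{extremely amenable}: every continuous action of $\mathcal G$ on a non-empty compact Hausdorff space has a fixed point~\cite{NR,KPT}.

Pairs $(\phi,\psi)$ and $(\phi',\psi')$ from $\Loc_p$ are \emph{similar} if $\phi'=\alpha\circ\phi$ and $\psi'=\alpha\circ\psi$ for some $\alpha\in\mathcal G$. By homogeneity, it suffices that $\alpha$ be an isomorphism between the finite ordered graphs induced on the values. We call $f\colon\Loc_p\to H_m$ \emph{canonical} if $\tp_f$ agrees on similar pairs. The next lemma is the argument of~\cite{BPcan}, applied with the same automorphism in all coordinates.

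\begin{lemma}\label{lem:can}
Let $\Gamma$ and $\Delta$ be reducts of $(H_n,E)$ and $(H_m,E)$ with the same signature. If there is a stationary homomorphism $\Gamma^{(p)}\to\Delta$, then there is one that is also canonical.
\end{lemma}
\begin{proof}
The group $\mathcal G$ acts on $\Gamma^{(p)}$ by automorphisms which commute with the shift. Hence it acts on the compact set of types of stationary homomorphisms. This action is continuous, because local functions take finitely many values. A fixed point is the type of a canonical stationary homomorphism.
\end{proof}

\section{Stationary homomorphisms over Henson graphs}\label{sec:stationary}

The goal of this section is the following statement.

\begin{proposition}\label{prop:nostat}
If $\Gamma_n$ satisfies neither \textup{(T1)} nor \textup{(T2)}, then for all large $p$ there is no stationary homomorphism $\Gamma_n^{(p)}\to\Gamma_m$.
\end{proposition}

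We treat hardness caused by edges in Section~\ref{sec:edges} and hardness caused by equalities in Section~\ref{sec:unary}. In Section~\ref{sec:combine} we show that these cover all cases.

\subsection{The injective case: common edges}\label{sec:edges}

Given a few graphs on the same vertex set, a stationary canonical map must, on some mixture of them, keep only edges common to all.

\begin{proposition}\label{prop:common}
Let $2\le q<n$, let $t\geq 2$, and let $G_c$, for $c\in\Z_q$, be $K_n$-free graphs on $[t]$. Let $p$ be large in terms of $q,t,m$, and let $f\colon\Loc_p\to H_m$ be stationary and canonical. Then there are $\phi_1,\dots,\phi_t\in\Loc_p$ such that
\begin{enumerate}
\item[(i)] for every $M\in X$, the map $a\mapsto\phi_a(M)$ embeds one of the graphs $G_c$ into $(H_n,E)$;
\item[(ii)] if $E(f(\phi_a),f(\phi_b))$, then $ab$ is an edge of every $G_c$.
\end{enumerate}
\end{proposition}

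We use an integer $\ell$, to be chosen at the end in terms of $q,t,m$. Let $p\ge2\ell$ be arbitrary, and fix $f$.

\subsubsection{Windows}
For an interval $I$, let $V_I$ be the additive group of functions $X\to\Z_q$ that are constant on the $I$-cells. Suppose that $p+1\le|I|\le2p$. Then every $M$ has one or two markers in $I$. For $j\in I$, the set $T_j$ is a union of at most five $I$-cells, since a second marker can only be $j\pm p$ or $j\pm(p+1)$.

\begin{lemma}\label{lem:span}
If $p+1\le|I|\le2p$, then $V_I$ is generated by the constant function $\mathbf 1$ and the indicator functions $1_{T_j}$ with $j\in I$.
\end{lemma}
\begin{proof}
The indicator functions of the cells with two markers are
\[
1_{T_j\cap T_{j+p}}=\sum_{i=j}^{j+p}1_{T_i}-\mathbf 1
\qquad\text{and}\qquad
1_{T_j\cap T_{j+p+1}}=\mathbf 1-\sum_{i=j+1}^{j+p}1_{T_i}.
\]
A cell with the single marker $j$ is obtained from $T_j$ by removing cells with two markers.
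\end{proof}

For $i\in[\ell]$ put $I_i:=[i,i+p+\ell]$. These intervals lie in $\Lambda:=[1,2p]$ and contain $I_*:=[\ell,\ell+p]$. Lemma~\ref{lem:span} gives
\begin{equation}\label{eq:sum}
V_{I_i}+V_{I_{i'}}=V_{I_i\cup I_{i'}}\qquad(i,i'\in[\ell]).
\end{equation}

\subsubsection{Realising graphs}
Let $k_1,\dots,k_r\in[\ell]$, and for $1\le a<b\le r$ let $S_{ab}$ be a union of $\Lambda$-cells. Suppose that for every $M$ the graph $G(M)$ on $[r]$ with edge set $\{ab\mid M\in S_{ab}\}$ is $K_n$-free. We construct local functions that induce $G(M)$ at each $M$.

Let $\mathcal C$ be the set of $[-2p,2p]$-cells, with a linear order fixed once and for all. For $C\in\mathcal C$ and $k\in[\ell]$, the set $C^k$ lies within one $\Lambda$-cell. Order $[r]\times\mathcal C$ lexicographically, and for $a<b$ join $(a,C)$ to $(b,C')$ if
\[C^{k_a}\cap C'^{\,k_b}\cap S_{ab}\ne\emptyset.\]
There are no other edges. In a clique, all the shifted cells lie in one $\Lambda$-cell, so the first coordinates form a clique of $G(M)$ for any $M$ in that cell. Hence the ordered graph is $K_n$-free, and we regard it as a substructure of $(H_n,E,\prec)$. Define
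\[\phi_a(M):=(a,C),\quad\text{where }M\in C^{k_a}.\]
Then $a\mapsto\phi_a(M)$ is an embedding of $G(M)$. We call $\phi_1,\dots,\phi_r$ a \emph{realisation} of the given data.

For $a<b$, the similarity class of $(\phi_a,\phi_b)$ depends only on $(k_a,k_b,S_{ab})$. We may therefore say that \emph{$(k_a,k_b)$ accepts $S_{ab}$} if $E(f(\phi_a),f(\phi_b))$. Adding $s$ to $k_a$ and $k_b$ and shifting $S_{ab}$ by $s$ leaves the ordered graph unchanged and shifts both functions by $s$. By stationarity,
\begin{equation}\label{eq:shift}
(k,k')\text{ accepts }S\iff(k+s,k'+s)\text{ accepts }S^s
\end{equation}
whenever both sides are defined.

For $\pi=(k,k',i,i')\in[\ell]^4$ let $I(\pi):=I_i\cup I_{i'}$. Define $F_\pi\colon V_{I(\pi)}\to\{0,1\}$ by letting $F_\pi(x)=1$ if $(k,k')$ accepts some union of $I(\pi)$-cells, possibly empty, on which $x$ is nowhere zero.

\subsubsection{Counting cliques}
Choose a random triple $\omega=(k,i,x)$ by taking $k,i\in[\ell]$ independently and uniformly, and then $x\in V_{I_i}$ uniformly. For $\omega'=(k',i',x')$ and $\pi=(k,k',i,i')$ put
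\[
F(\omega,\omega'):=F_\pi(x-x'),\qquad
\bar F(\omega,\omega'):=\frac1q\sum_{c\in\Z_q}F_\pi(x-x'-c\mathbf 1).
\]
For independent random triples $\omega_a=(k_a,i_a,x_a)$ let
\[\kappa(F):=\Ex\prod_{1\le a<b\le m}F(\omega_a,\omega_b),\]
and define $\kappa(\bar F)$ in the same way. We show that the first quantity vanishes, that the second is bounded away from zero if the proposition fails, and that the two are close.

\begin{lemma}\label{lem:zero}
$\kappa(F)=0$.
\end{lemma}
\begin{proof}
Suppose that all factors equal $1$. Then each $(k_a,k_b)$ accepts a set $S_{ab}$ on which $x_a$ and $x_b$ differ everywhere. Each of the resulting graphs $G(M)$ is properly coloured by $a\mapsto x_a(M)$, and hence is $K_n$-free since $q<n$. So these data have a realisation, and $f$ maps it onto a $K_m$. This is impossible.
\end{proof}

\begin{lemma}\label{lem:positive}
There is $\varepsilon>0$, depending only on $q,t,m$, such that $\kappa(\bar F)\ge\varepsilon$ if the conclusion of Proposition~\ref{prop:common} fails for $f$.
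\end{lemma}
\begin{proof}
Let $i,i'\in[\ell]$ and $x\in V_{I_i\cup I_{i'}}$. Call $(k,k')$ \emph{good for} $(i,i',x)$ if $F_{(k,k',i,i')}(x-c\mathbf 1)=1$ for some $c$. We claim that every sequence $k_1,\dots,k_t$ in $[\ell]$ contains a good pair $(k_a,k_b)$ with $a<b$.

Indeed, realise the sets $S_{ab}:=\{M\mid ab\text{ is an edge of }G_{x(M)}\}$ with this sequence. The realisation satisfies~(i), so it violates~(ii). Thus $(k_a,k_b)$ accepts $S_{ab}$ for some pair $ab$ that is missing from some $G_c$. The function $x-c\mathbf 1$ is nowhere zero on $S_{ab}$, which proves the claim.

Now fix $(i_a,x_a)$ for all $a\in[m]$. Call a pair \emph{excellent} if it is good for $(i_a,i_b,x_a-x_b)$ for all $a<b$. Choose $r$ such that every colouring of the pairs from $[r]$ with $\binom m2+1$ colours has a monochromatic set of size $\max(m,t)$. In a sequence from $[\ell]^r$, colour each pair of positions either as excellent or by some $ab$ for which it is not good. By the claim, the monochromatic set must have the colour `excellent'. So every such sequence has a subsequence of length $m$ whose pairs are all excellent.

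By averaging, a random sequence $k_1,\dots,k_m$ has this property with probability at least $\binom rm^{-1}$. In that event each factor $\bar F(\omega_a,\omega_b)$ is at least $1/q$. We can take $\varepsilon:=\binom rm^{-1}q^{-\binom m2}$.
\end{proof}

\begin{lemma}\label{lem:close}
Let $\varepsilon>0$. If $\ell$ is large in terms of $\varepsilon$ and $m$, then $|\kappa(F)-\kappa(\bar F)|<\varepsilon$.
\end{lemma}
\begin{proof}
As in the theory of quasirandom graphs~\cite{CGW}, it suffices to count $4$-cycles. Put $F^\circ:=F-\bar F$ and
\[\gamma:=\Ex\,F^\circ(\omega_1,\omega_2)F^\circ(\omega_3,\omega_2)F^\circ(\omega_3,\omega_4)F^\circ(\omega_1,\omega_4).\]
Replace the factors $F$ in $\kappa(F)$ by $\bar F$ one at a time. With the other triples fixed, each change has the form $\Ex\,F^\circ(\omega_a,\omega_b)u(\omega_a)v(\omega_b)$, where $|u|,|v|\le1$. Two applications of the Cauchy--Schwarz inequality bound its absolute value by $\gamma^{1/4}$. Hence $|\kappa(F)-\kappa(\bar F)|\le\binom m2\gamma^{1/4}$, and we have to show that $\gamma$ is small.

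\smallskip\noindent\emph{Step 1: Fourier expansion.}
Let $V_*:=V_{I_*}$, which is a subgroup of every $V_{I_i}$. For a character $\chi$ of $V_*$ put
\[W_\pi(\chi):=\sum_{\psi|_{V_*}=\chi}|\widehat{F_\pi}(\psi)|^2,\]
where $\psi$ ranges over the characters of $V_{I(\pi)}$. By Parseval's identity, $\sum_\chi W_\pi(\chi)\le1$.

Fix $k_a,i_a$ for $a\in[4]$. Let $\gamma'$ be the corresponding conditional expectation in the definition of $\gamma$, and let $\pi_{ab}:=(k_a,k_b,i_a,i_b)$. Write $x_a=z_a+y_a$, with all $z_a\in V_{I_{i_a}}$ and $y_a\in V_*$ independent and uniform. For $y\in V_*$ put $g_{ab}(y):=F_{\pi_{ab}}(z_a-z_b+y)$. Subtracting $\bar F$ removes from $g_{ab}$ precisely the characters with $\chi(\mathbf 1)=1$, among them the trivial character $\chi_0$. Averaging over the $y_a$ gives
\[
\gamma'=\Ex_z\sum_{\chi(\mathbf 1)\ne1}\widehat{g_{12}}(\chi)\,\overline{\widehat{g_{32}}(\chi)}\,\widehat{g_{34}}(\chi)\,\overline{\widehat{g_{14}}(\chi)}.
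\]
By~\eqref{eq:sum}, the difference $z_a-z_b$ is uniform on $V_{I(\pi_{ab})}$, so $\Ex_z|\widehat{g_{ab}}(\chi)|^2=W_{\pi_{ab}}(\chi)$. Moreover, $g_{12}$ and $g_{34}$ are independent, and $\sum_\chi|\widehat{g_{32}}(\chi)\widehat{g_{14}}(\chi)|^2\le1$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:overlap}
|\gamma'|^2\le\sum_{\chi\ne\chi_0}W_{\pi_{12}}(\chi)\,W_{\pi_{34}}(\chi).
\end{equation}

\smallskip\noindent\emph{Step 2: influential markers.}
For an $I(\pi)$-cell $C$ let
\[\Inf_C(F_\pi):=\sum_{\psi(1_C)\ne1}|\widehat{F_\pi}(\psi)|^2.\]
This is the expected variance of $F_\pi(x)$ when only the value of $x$ on $C$ is resampled. Let $\xi_C$ be the bit indicating that this value is non-zero. These bits are independent, and $F_\pi$ is a monotone Boolean function of them. Consequently $\Inf_C(F_\pi)=\operatorname{Cov}(F_\pi,\xi_C)$: both sides equal $\operatorname{Var}(\xi_C)$ times the probability that flipping $\xi_C$ changes $F_\pi$. Bessel's inequality gives $\sum_C\Inf_C(F_\pi)^2\le1$.

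Fix $\tau>0$. Let $P(\pi)$ be the set of $j\in I(\pi)$ such that some $I(\pi)$-cell $C\subseteq T_j$ has $\Inf_C(F_\pi)>\tau/5$. A cell has at most two markers, so
\[|P(\pi)|\le\lambda:=50/\tau^2.\]

Let $\chi\ne\chi_0$. Choose an $I_*$-cell $C_*$ with $\chi(1_{C_*})\ne1$, and $j\in I_*$ with $C_*\subseteq T_j$. For any $\pi$, the set $C_*$ is a union of at most five $I(\pi)$-cells $C$. Every character $\psi$ extending $\chi$ has $\psi(1_C)\ne1$ for one of them. Therefore $W_\pi(\chi)>\tau$ implies $j\in P(\pi)$.

It follows that if $P(\pi_{12})$ and $P(\pi_{34})$ are disjoint, then every summand in~\eqref{eq:overlap} has a factor that is at most $\tau$. In this case $|\gamma'|\le\sqrt{2\tau}$.

\smallskip\noindent\emph{Step 3: stationarity.}
By~\eqref{eq:shift}, adding $s$ to all four entries of $\pi$ translates $P(\pi)$ by $s$, as long as the entries stay in $[\ell]$. Under such translations, $[\ell]^4$ splits into at most $4\ell^3$ classes. For a fixed $j$, each class contains at most $\lambda$ quadruples with $j\in P(\pi)$. Hence a uniformly random $\pi$ has $j\in P(\pi)$ with probability at most $4\lambda/\ell$.

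The quadruples $\pi_{12}$ and $\pi_{34}$ are independent and uniform, so their sets meet with probability at most $4\lambda^2/\ell$. Since always $|\gamma'|\le1$, we obtain
\[\gamma\le\sqrt{2\tau}+4\lambda^2/\ell.\]
Choose first $\tau$ small and then $\ell$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Take $\varepsilon$ from Lemma~\ref{lem:positive}, then $\ell$ from Lemma~\ref{lem:close}, and let $p\ge2\ell$. By Lemmas~\ref{lem:zero} and~\ref{lem:close} we have $\kappa(\bar F)<\varepsilon$, so the conclusion holds for $f$.
\end{proof}

\subsection{The essentially unary case}\label{sec:unary}

The tuples in Proposition~\ref{prop:common} are injective at every $M$, so it says nothing about constraints such as $x=y\vee y=z$. These require a different argument.

For $A\subseteq H_n$, call a map $h\colon A^2\to H_m$ \emph{tame} if $E(h(a,b),h(a',b'))$ implies $E(a,a')$. We consider the following condition on a finite set $A\subseteq H_n$ with distinct elements $a_0,a_1$.
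\begin{enumerate}
\item[(U)] Every tame homomorphism $h\colon\Gamma_n[A]^2\to\Gamma_m$ satisfies exactly one of the equations
\[h(a_0,a_0)=h(a_0,a_1),\qquad h(a_0,a_0)=h(a_1,a_0).\]
\end{enumerate}
Let $R$ be such that every $3$-colouring of the pairs from an $R$-element set has a monochromatic set of size $m$.

\begin{proposition}\label{prop:unary}
If \textup{(U)} holds and $p>R^4(4R+1)$, then there is no stationary homomorphism $\Gamma_n^{(p)}\to\Gamma_m$.
\end{proposition}

Suppose that $f$ is such a homomorphism. By Lemma~\ref{lem:can} we may assume that it is canonical. Call a family $(\phi_{a,b})_{a,b\in A}$ in $\Loc_p$ a \emph{grid} if for every $M$ the map $(a,b)\mapsto\phi_{a,b}(M)$ is a projection followed by a graph embedding of $A$. For a grid, $(a,b)\mapsto f(\phi_{a,b})$ is a homomorphism $\Gamma_n[A]^2\to\Gamma_m$.

\subsubsection{Essential values}
Order $\Q\times H_n$ lexicographically, and join $(r,a)$ to $(r',a')$ if $E(a,a')$. This ordered graph is $K_n$-free, and we regard it as a substructure of $(H_n,E,\prec)$.

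A \emph{profile} is a local function $w\colon X\to\Q$. A \emph{decoration} is a map $\mu\colon\Q\to H_n$ whose image is finite and independent. Put
\[(w\otimes\mu)(M):=\big(w(M),\mu(w(M))\big),\qquad [w,\mu]:=f(w\otimes\mu).\]
Only the restriction of $\mu$ to the values of $w$ matters, and sometimes we specify no more. A vertex $a$ also stands for the constant decoration with value $a$. Two decorations are \emph{compatible} if the union of their images is independent. The \emph{order type} of a pair of vertices is the one of $\prec,=,\succ$ that holds for it.

\begin{lemma}\label{lem:compatible}
Let $\mu,\mu'$ be compatible.
\begin{enumerate}
\item[(a)] Which of $E,N,=$ holds between $[w,\mu]$ and $[w',\mu']$ depends only on $w$, $w'$, and the order types of the pairs $(\mu(r),\mu'(r))$.
\item[(b)] The vertices $[w,\mu]$ and $[w,\mu']$ are not adjacent.
\end{enumerate}
\end{lemma}
\begin{proof}
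The data in~(a) determine the similarity class of $(w\otimes\mu,w'\otimes\mu')$. For~(b), take decorations $\mu_1,\dots,\mu_m$ into one independent set such that each sequence $\mu_1(r),\dots,\mu_m(r)$ is increasing, constant, or decreasing, according to the order type of $(\mu(r),\mu'(r))$. If~(b) failed, the vertices $[w,\mu_s]$ would form a $K_m$ by~(a).
\end{proof}

Call a value $r$ of $w$ \emph{essential} if $[w,\mu]\ne[w,\mu']$ for compatible decorations that differ exactly at $r$. By Lemma~\ref{lem:compatible}(a) and symmetry, the choice of decorations is irrelevant. Let $J(w)$ be the set of essential values. Stationarity and canonicity give
\begin{equation}\label{eq:J}
J(w^s+c)=J(w)+c\qquad(s\in\Z,\ c\in\Q).
\end{equation}

\begin{lemma}\label{lem:essential}
Let $w$ be a profile and let $\mu,\mu'$ be decorations.
\begin{enumerate}
\item[(a)] If $\mu$ and $\mu'$ agree on $J(w)$, then $[w,\mu]=[w,\mu']$.
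\item[(b)] If $[w,\mu]=f(\psi)$ and $r\in J(w)$, then $(r,\mu(r))$ is a value of $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(a), choose a vertex $c$ outside both images and with no neighbour in them. In each decoration, change the entries at the inessential values of $w$ to $c$, one at a time. This does not alter $[w,\mu]$ or $[w,\mu']$, and the results agree on all values of $w$.

For~(b), let $\phi:=w\otimes\mu$ and suppose that $z:=(r,\mu(r))$ is not a value of $\psi$. Duplicating a vertex preserves $K_n$-freeness. So there is $z'$ with $N(z,z')$ that has the same edge and order relations as $z$ to all other values of $\phi$ and $\psi$. Let $\phi'$ arise from $\phi$ by replacing $z$ with $z'$. Then $(\phi',\psi)$ is similar to $(\phi,\psi)$, and therefore $f(\phi')=f(\psi)=f(\phi)$. But $(\phi,\phi')$ is similar to a pair witnessing that $r$ is essential, a contradiction.
\end{proof}

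\begin{lemma}\label{lem:bounded}
Every profile $w$ satisfies $1\le|J(w)|<R$.
\end{lemma}
\begin{proof}
If $J(w)$ is empty, the grid $\phi_{a,b}:=w\otimes a$ yields a constant homomorphism, contrary to~(U).

Suppose that $|J(w)|\ge R$. For the values $r$ of $w$, choose self-embeddings $e_r$ of $(H_n,E,\prec)$ whose images are disjoint and have no edges between them. Given $\rho<\rho'$ in $J(w)$, define
\[
\mu_{a,b}(r):=\begin{cases}e_r(b)&\text{if }\rho\le r<\rho',\\ e_r(a)&\text{otherwise.}\end{cases}
\]
The functions $w\otimes\mu_{a,b}$ form a grid. By Lemma~\ref{lem:essential}(b), applied to $\rho$ and to $\rho'$, the homomorphism $h(a,b):=[w,\mu_{a,b}]$ satisfies neither equation in~(U). So it is not tame: we have $E(h(a,b),h(a',b'))$ for some $a,a',b,b'$ with $\neg E(a,a')$. Lemma~\ref{lem:compatible}(b) forces $E(b,b')$, and by symmetry we may assume that $b\prec b'$. Colour $\{\rho,\rho'\}$ by the order type of $(a,a')$.

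Let $\rho_1<\dots<\rho_m$ be monochromatic. Choose vertices $c_1,\dots,c_m,d_1,\dots,d_m$, not necessarily distinct, such that
\begin{itemize}
\item the sets $\{c_1,\dots,c_m\}$ and $\{d_1,\dots,d_m\}$ are independent;
\item for $s<s'$, the order type of $(c_s,c_{s'})$ and of $(d_s,d_{s'})$ is the common colour;
\item $c_s\prec d_{s'}$ and $E(c_s,d_{s'})$ hold for all $s,s'$.
\end{itemize}
They exist because the graph described is bipartite. Put $\mu_s(r):=e_r(c_s)$ for $r\ge\rho_s$, and $\mu_s(r):=e_r(d_s)$ for $r<\rho_s$. Let $s<s'$. Then $(\mu_s(r),\mu_{s'}(r))$ is an increasing edge for $\rho_s\le r<\rho_{s'}$, and a non-adjacent pair of the common order type for all other $r$. Hence $(w\otimes\mu_s,w\otimes\mu_{s'})$ is similar to the pair that defined the colour of $\{\rho_s,\rho_{s'}\}$. So the vertices $[w,\mu_s]$ form a $K_m$, a contradiction.
\end{proof}

\subsubsection{New essential values create edges}
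Say that $w$ is \emph{linked to} $w'$ if $E([w,a],[w',a'])$ holds for some vertices $a,a'$ with $\neg E(a,a')$.

\begin{lemma}\label{lem:linked}
Suppose that the profiles $w$ and $w'$ have the same fibre over every $r\in J(w)$, and that $w$ is not linked to $w'$. Then $J(w')\subseteq J(w)$.
\end{lemma}
\begin{proof}
Let $b\mapsto b^*$ be a graph embedding of $A$ whose image is disjoint from $A$ and has no edges to $A$. Let $\nu_{a,c}$ be the decoration with value $a$ on $J(w)$ and value $c$ elsewhere. Put $w_b:=w'$ if $b=a_1$, and $w_b:=w$ otherwise.

The functions $w_b\otimes\nu_{a,b^*}$ form a grid. Indeed, their value at $M$ is $(w(M),a)$ if $w(M)\in J(w)$, and $(w_b(M),b^*)$ otherwise. Let $h(a,b):=[w_b,\nu_{a,b^*}]$ be the resulting homomorphism.

We claim that $h$ is tame. Suppose that $E(h(a,b),h(a',b'))$ and $\neg E(a,a')$. By Lemma~\ref{lem:compatible}(b) we cannot have $b=b'=a_1$, so by symmetry let $b\ne a_1$. Choose $c$ such that $\{a,a',b'^*,c\}$ is independent and $(c,b'^*)$ has the order type of $(a,a')$. By Lemma~\ref{lem:essential}(a), $h(a,b)=[w,\nu_{a,c}]$. Now Lemma~\ref{lem:compatible}(a) gives $E([w,a],[w_{b'},a'])$. If $b'\ne a_1$, this contradicts Lemma~\ref{lem:compatible}(b). If $b'=a_1$, it links $w$ to $w'$. This proves the claim.

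Since $J(w)$ is non-empty, Lemma~\ref{lem:essential}(b) gives $h(a_0,a_0)\ne h(a_1,a_0)$. By~(U), therefore,
\[[w,\nu_{a_0,a_0^*}]=[w',\nu_{a_0,a_1^*}].\]
No value of $w\otimes\nu_{a_0,a_0^*}$ has second component $a_1^*$. By Lemma~\ref{lem:essential}(b), no value of $w'$ outside $J(w)$ is essential.
\end{proof}

\subsubsection{Producing a clique}
A \emph{$k$-condition} is a function $v$ from a local set $Z$ to $\Q$ that has at most $kR$ values, and each of whose fibres is local and contained in some $T_j$ with $|j|\le kp$. An \emph{extension} of the $k$-condition $v$ is a profile that has the same fibre as $v$ over every value of $v$, and each of whose fibres is contained in some $T_j$ with $|j|\le(k+1)p$.

\begin{lemma}\label{lem:escape}
For $0\le k<R$, every $k$-condition $v\colon Z\to\Q$ has an extension $w$ with $J(w)\not\subseteq v[Z]$.
\end{lemma}
\begin{proof}
The set $Z$ is covered by at most $R^2$ sets $T_j$ with $|j|\le kp$. Let $T_j,T_{j'}$ be two of them, possibly equal, and let $s\in[p]$. If $T_j$ meets $T_{j'+s}$, then $|j'+s-j|$ is a sum of at most $2R$ terms equal to $p$ or $p+1$. So $j'+s-j$ is congruent modulo $p$ to an element of $[-2R,2R]$. This excludes at most $R^4(4R+1)<p$ values of $s$ in total. Hence there is $s\in[p]$ with $Z\cap Z^s=\emptyset$.

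Choose $c\in\Q$ such that $v[Z]$ and $v[Z]+c$ are disjoint, and choose distinct rationals $r_0,\dots,r_p$ outside both sets. Let $w$ be $v$ on $Z$ and $v^s+c$ on $Z^s$. For all other $M$ let $w(M):=r_j$, where $j$ is the least non-negative marker of $M$.

Both $w$ and $w^{-s}-c$ are extensions of $v$. If the essential values of both lay in $v[Z]$, then~\eqref{eq:J} would give
\[J(w)\subseteq v[Z]\cap(v[Z]+c)=\emptyset,\]
contrary to Lemma~\ref{lem:bounded}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unary}]
Let $v_0$ be the empty function. Given a $k$-condition $v_k$ with $k<R$, let $w_k$ be an extension as in Lemma~\ref{lem:escape}. Let $v_{k+1}$ be the restriction of $w_k$ to its fibres over $J(w_k)$ and over the values of $v_k$. By Lemma~\ref{lem:bounded}, this is a $(k+1)$-condition.

For $k<l<R$, the profiles $w_k$ and $w_l$ have the same fibres over $J(w_k)$, and $J(w_l)\not\subseteq J(w_k)$. By Lemma~\ref{lem:linked}, $w_k$ is linked to $w_l$. Colour $\{k,l\}$ by the order type of a witnessing pair $(a,a')$, and let $k_1<\dots<k_m$ be monochromatic. In an independent set, choose a sequence $c_1,\dots,c_m$ that is increasing, constant, or decreasing according to the colour. By Lemma~\ref{lem:compatible}(a), the vertices $[w_{k_s},c_s]$ form a $K_m$. This contradiction completes the proof.
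\end{proof}

\subsection{Combining the cases}\label{sec:combine}

\begin{proof}[Proof of Proposition~\ref{prop:nostat}]
\textbf{Case 1.} Some endomorphism of $\Gamma_n$ has independent image. Let $Q$ be an infinite independent set containing this image. Since (T1) fails, Proposition~\ref{prop:BK} applies to $\Gamma_n[Q]$. Fix distinct $a_0,a_1\in Q$. A tame homomorphism $\Gamma_n[Q]^2\to\Gamma_m$ has independent image, and hence has the type of a polymorphism of $\Gamma_n[Q]$. So it satisfies exactly one of the equations in~(U). By compactness, (U) holds for some finite $A\subseteq Q$, and Proposition~\ref{prop:unary} applies.

In the remaining cases there is no such endomorphism, so we can use Proposition~\ref{prop:BMPP}.

\smallskip\noindent\textbf{Case 2.} No binary polymorphism of $\Gamma_n$ depends on both arguments. Then each is an injective function of one argument. A tame homomorphism $\Gamma_n^2\to\Gamma_m$ has $K_n$-free image, and hence has the type of such a polymorphism. Again compactness gives~(U), and Proposition~\ref{prop:unary} applies.

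\smallskip\noindent\textbf{Case 3.} Otherwise $\Gamma_n$ has an injective binary polymorphism $g$. Since (T2) fails, we may assume that it has behaviour $p_1$. Then $g$ is tame. For suppose that $E(g(u),g(v))$ and $\neg E(u_1,v_1)$. Choose a clique $c_1,\dots,c_{n-2}$ of common neighbours of $u_1$ and $v_1$, and distinct vertices $d_1,\dots,d_{n-2}$ other than $u_2,v_2$. The vertices $g(u)$, $g(v)$, and $g(c_i,d_i)$ would form a $K_n$.

Call a map $h$ on a subset of $H_n^2$ \emph{sparse} if $E(h(u),h(v))$ implies both $E(u_1,v_1)$ and $E(u_2,v_2)$. A sparse polymorphism of $\Gamma_n$ would both preserve and reflect adjacency. It would also be injective, since distinct vertices of $(H_n,E)^2$ have distinct neighbourhoods. Thus it would witness (T2), and so there is none. Sparse maps have $K_n$-free image. By compactness, there is a finite $A\subseteq H_n$ with $|A|\geq 2$ such that no homomorphism $\Gamma_n[A]^2\to\Gamma_m$ is sparse.

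Let $G_0$ and $G_1$ be the graphs on $A^2$ obtained by pulling back $E$ along $(x,y)\mapsto g(x,y)$ and $(x,y)\mapsto g(y,x)$. They are $K_n$-free, and every embedding of either into $(H_n,E)$ is a homomorphism $\Gamma_n[A]^2\to\Gamma_n$. As $g$ is tame, each of their common edges is an edge in both coordinates.

Let $p$ be large, and suppose that $f\colon\Gamma_n^{(p)}\to\Gamma_m$ is a stationary homomorphism. By Lemma~\ref{lem:can} we may take it to be canonical. Apply Proposition~\ref{prop:common} with $q=2$ to obtain functions $\phi_u$ for $u\in A^2$. The map $u\mapsto f(\phi_u)$ is a homomorphism by~(i), and it is sparse by~(ii). This contradicts the choice of $A$.
\end{proof}

\section{Promise CSPs over Henson graphs}\label{sec:pcsp}

\subsection{Hardness}

\begin{proposition}\label{prop:criterion}
Let $\Gamma$ and $\Delta$ be reducts of $(H_n,E)$ and $(H_m,E)$ with the same finite signature, such that $\Gamma$ maps homomorphically to $\Delta$. If for some $p\ge2$ there is no stationary homomorphism $\Gamma^{(p)}\to\Delta$, then $\PCSP(\Gamma,\Delta)$ is NP-hard.
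\end{proposition}

The reduction passes through a colouring problem for digraphs without short directed cycles.

\subsubsection{Games and influences}
A \emph{$4$-to-$1$ game} consists of a bipartite multigraph, alphabets $\Sigma$ and $\Sigma'$ for its left and right vertices, and for each edge $e$ a map $\pi_e\colon\Sigma\to\Sigma'$ all of whose fibres have size four. A labelling $\sigma$ satisfies the edge $e=uv$ if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} of the game is the largest fraction of edges that a labelling can satisfy.

\begin{theorem}[{\cite[Theorem~1.6]{FMW}}]\label{thm:FMW}
For every $\varepsilon>0$ it is NP-hard to distinguish $4$-to-$1$ games of value $1$ from those of value at most $\varepsilon$, for alphabets of size bounded in terms of $\varepsilon$.
\end{theorem}

Let $\Omega$ be a finite abelian group and let $h\colon\Omega^r\to[0,1]$. Write $\Inf_i^{\le k}(h)$ for the sum of $|\hat h(\psi)|^2$ over the characters $\psi$ that depend on coordinate $i$ and on at most $k$ coordinates in all. Then $\sum_i\Inf_i^{\le k}(h)\le k$. The following is a special case of Theorem~3.1 in the arXiv version of~\cite{DMR}.

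\begin{theorem}[from~\cite{DMR}]\label{thm:DMR}
Let $P$ be a symmetric stochastic matrix on $\Omega$ such that all entries of $P^2$ are positive, and let $\eta>0$. There are $k$ and $\delta>0$, independent of $r$, with the following property. If $h,h'\colon\Omega^r\to[0,1]$ have mean at least $\eta$ and $\langle h,P^{\otimes r}h'\rangle=0$, then $\Inf_i^{\le k}(h)\ge\delta$ and $\Inf_i^{\le k}(h')\ge\delta$ for some $i$.
\end{theorem}

\subsubsection{Digraphs without short cycles}
The next lemma is a variant of a theorem of Haight~\cite{Haight}, which was used to construct digraphs in~\cite{AHLNVW}. The proof follows the method of Ruzsa~\cite{Ruzsa}.

\begin{lemma}\label{lem:haight}
For every $g\geq 1$ there are a finite abelian group $B$ and $Y\subseteq B$ such that every subset of $B$ of size at most $16$ has a translate inside $Y$, and no non-empty sum of at most $g$ elements of $Y$, repetitions allowed, is zero.
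\end{lemma}
\begin{proof}
Let $\mathbb F$ be a finite prime field with more than $16g$ elements. An \emph{expression} over an $\mathbb F$-vector space is a sequence $(x_i,\epsilon_i)_{i\in[k]}$ of vectors $x_i$ and bits $\epsilon_i$, where $1\le k\le16g$. We construct finite spaces $B_j$ and maps $\theta_j\colon B_j\to B_j$ such that
\[\sum_{i=1}^k\big(\theta_j(x_i)+\epsilon_ix_i\big)\ne0\]
for every expression involving at most $j$ distinct vectors. For $j=0$ take the zero space.

Let $\mathcal E$ be the set of expressions over $B_j$, and put $B_{j+1}:=B_j\times\mathbb F^{\mathcal E}$. Define $\theta_{j+1}(x,y):=(\theta_j(x),y')$ as follows. If $x$ occurs $\alpha\geq1$ times in $e\in\mathcal E$, and $\beta$ of these occurrences carry the bit $1$, let $y'_e:=1-(\beta/\alpha)y_e$. If $x$ does not occur in $e$, let $y'_e:=0$.

Consider an expression over $B_{j+1}$ involving at most $j+1$ vectors, and let $e$ be its projection to $B_j$. If $e$ involves at most $j$ vectors, the first component of the sum is non-zero. Otherwise the projection is injective on the vectors involved, and the $e$-coordinate of the sum equals $k\ne0$.

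Finally let $B:=B_{16g}$ and $\theta:=\theta_{16g}$. Let $Y$ consist of all sums of $16$ elements of the form $\theta(x)$ or $\theta(x)+x$. The second requirement holds by construction. For the first, translate $\{x_1,\dots,x_{16}\}$ by $\sum_i\theta(x_i)$.
\end{proof}

We now apply the long-code reduction of~\cite{DMR}; for its use with $d$-to-$1$ games see also~\cite{GS}. A colouring of a digraph is \emph{proper} if the ends of every arc receive different colours.

\begin{lemma}\label{lem:digraph}
For every $g\geq 1$ there is a finite digraph $D$ without sources, sinks, or directed cycles of length at most $g$, such that for every $c$ it is NP-hard to distinguish digraphs with a homomorphism to $D$ from digraphs with no proper $c$-colouring.
\end{lemma}
\begin{proof}
Take $B$ and $Y$ from Lemma~\ref{lem:haight}. Let $D$ have vertex set $B$, with an arc from $x$ to $y$ if $y-x\in Y$.

Say that $x,y\in B^4$ \emph{match} if $x_i+y_j\in Y$ for all $i,j$. Let $\nu(x,y)$ be the number of $z\in B$ such that $x$ matches $y+(z,z,z,z)$. This number is positive, symmetric in $x$ and $y$, and unchanged when a constant tuple is added to $y$. Put $P(x,y):=|B|^{-3}/\nu(x,y)$ if $x$ and $y$ match, and $P(x,y):=0$ otherwise. Each of the $|B|^3$ cosets of the constant tuples contributes $|B|^{-3}$ to a row sum, so $P$ is symmetric and stochastic. Any two tuples match a common constant tuple, so $P^2$ has positive entries. Take $k$ and $\delta$ from Theorem~\ref{thm:DMR} for $\Omega=B^4$ and $\eta=1/c$.

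Given a $4$-to-$1$ game, form a digraph $G$ on the pairs $(u,x)$, where $u$ is a left vertex and $x\in B^\Sigma$. For any edges $e=uv$ and $e'=u'v$ with the same right end, put an arc from $(u,x)$ to $(u',x')$ if
\[x'(b)-x(a)\in Y\quad\text{whenever }\pi_e(a)=\pi_{e'}(b).\]
If a labelling $\sigma$ satisfies all edges, then $(u,x)\mapsto x(\sigma(u))$ is a homomorphism to $D$.

Conversely, suppose that $G$ is properly $c$-coloured. For each $u$ select a most frequent colour among the vertices $(u,x)$, and let $h_u\colon B^\Sigma\to\{0,1\}$ be its indicator function. Put
\[L(u):=\{a\in\Sigma\mid\Inf_a^{\le4k}(h_u)\ge\delta/4\},\]
so that $|L(u)|\le\lambda:=16k/\delta$.

Let $e=uv$ and $e'=u'v$ be edges such that $u$ and $u'$ select the same colour. Group the coordinates into the fibres of $\pi_e$ and $\pi_{e'}$ respectively. Then $x\mapsto h_u(-x)$ and $h_{u'}$ become functions $h,h'$ on $(B^4)^{\Sigma'}$, and properness gives $\langle h,P^{\otimes\Sigma'}h'\rangle=0$. Theorem~\ref{thm:DMR} yields a coordinate $i\in\Sigma'$ that is influential for both. Negating the argument does not change influences, and a character depending on at most $k$ fibres depends on at most $4k$ elements of $\Sigma$. Hence $i\in\pi_e[L(u)]\cap\pi_{e'}[L(u')]$.

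Label each left vertex $u$ by a random element of $L(u)$. Label each right vertex $v$ by choosing a random edge $e'=u'v$ and applying $\pi_{e'}$ to an independent random element of $L(u')$. Use arbitrary labels where lists are empty. The left ends of two independent random edges at $v$ select the same colour with probability at least $1/c$. So the game has value at least $1/(c\lambda^2)$. This bound does not depend on the alphabets, and Theorem~\ref{thm:FMW} completes the proof.
\end{proof}

\subsubsection{The reduction}
We use the greedy marker construction of symbolic dynamics~\cite{Krieger}, and the relation between colourings of a digraph and colourings of its arcs~\cite{HE}, which was applied to promise problems in~\cite{KOWZ}.

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
By compactness there is a finite $U\subseteq\Loc_p$ with the following property, where $U^+:=U\cup\{\phi^1\mid\phi\in U\}$.
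\begin{enumerate}
\item[($*$)] For every homomorphism $f\colon\Gamma^{(p)}[U^+]\to\Delta$ there are $\phi,\psi\in U$ with $\tp_f(\phi,\psi)\ne\tp_f(\phi^1,\psi^1)$.
\end{enumerate}

Take $D$ from Lemma~\ref{lem:digraph} for $g=p^2$. To a two-way infinite directed walk $z=(z_i)_{i\in\Z}$ in $D$ we assign $M(z)\in X_p$ as follows. Go through the vertices of $D$ in a fixed order. At each stage, select all positions that carry the current vertex and have no previously selected position within distance $g$. Distinct positions carrying the same vertex are more than $g$ apart. So in the end, the gaps between consecutive selected positions have lengths in $[g+1,2g+1]$. Each such length is a sum of terms $p$ and $p+1$. Subdivide each gap accordingly, by a rule depending only on its length, and let $M(z)$ be the set of all endpoints.

For the shifted walk $z^+_i:=z_{i+1}$ we have $M(z^+)=M(z)-1$, and hence
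\begin{equation}\label{eq:walk}
\phi^1(M(z))=\phi(M(z^+)).
\end{equation}
Whether $j\in M(z)$ depends only on the entries of $z$ within a bounded distance of $j$. So there is $r$ such that $\phi(M(z))$ depends only on $z_{-r},\dots,z_r$, for all $\phi\in U$.

Given a digraph $G$, we build an instance. For each directed walk $\alpha=(\alpha_{-r},\dots,\alpha_r)$ in $G$ and each $\phi\in U$, take a variable $(\alpha,\phi)$. For each directed walk $\beta=(\beta_{-r},\dots,\beta_{r+1})$, take a copy of $U^+$, with all tuples in the relations of $\Gamma^{(p)}[U^+]$ as constraints. Let $\beta^-$ and $\beta^+$ be $\beta$ without its last and first vertex, respectively. For $\phi\in U$, identify the copy of $\phi$ with $(\beta^-,\phi)$, and the copy of $\phi^1$ with $(\beta^+,\phi)$. This takes polynomial time.

Suppose that $G$ maps homomorphically to $D$. For a variable $\phi$ attached to a walk, extend the image of that walk to an infinite walk $z$ in $D$, and assign the value $\phi(M(z))$. By the choice of $r$ and by~\eqref{eq:walk}, this is well defined and respects the identifications. It is a solution in $\Gamma$, since evaluation at a point of $X_p$ is a homomorphism $\Gamma^{(p)}\to\Gamma$.

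Suppose that the instance has a solution in $\Delta$. Colour each walk $\alpha$ by the type of the solution on $\{\alpha\}\times U$. This uses at most $3^{|U|^2}$ colours, and by~($*$), the walks $\beta^-$ and $\beta^+$ always receive different colours. Now colour each walk with one vertex fewer by the set of colours of its one-step forward extensions. For a walk $\alpha$, the colour of $\alpha$ belongs to the set assigned to $\alpha^-$, but not to the set assigned to $\alpha^+$. So the new colouring has the same property. After $2r$ such steps we have a proper colouring of $G$, with a number $c$ of colours that depends only on $U$ and $r$. Lemma~\ref{lem:digraph} for this $c$ gives NP-hardness.
\end{proof}

\subsection{Tractability}
The first algorithm is the usual propagation for Horn constraints. The second rounds a linear program.

\begin{proposition}\label{prop:least}
Suppose that $n$ exceeds the arities of all formulas in $\Psi$, and that $\Gamma_n$ satisfies \textup{(T1)} or \textup{(T2)}. Then a solution of least clique number can be found in polynomial time whenever a solution exists.
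\end{proposition}
\begin{proof}
The \emph{diagram} of a tuple is the set of formulas $E(x_i,x_j)$ and $x_i=x_j$ that it satisfies. By the choice of $n$, every possible diagram on the variables of a constraint occurs in $H_n$.

Under (T2), the diagrams of the tuples satisfying a given constraint are closed under intersection. Maintain a set $S$ of atomic formulas that hold in all solutions, closed under the symmetry of $E$ and the rules of equality. For each constraint, consider those of its diagrams that contain all formulas of $S$ in its variables. If there is none, there is no solution. Otherwise add the least one to $S$. After polynomially many steps $S$ is stable, and describes a solution. This solution maps homomorphically to every other, so its clique number is least.

Under (T1), extreme amenability gives an endomorphism with independent image whose type is invariant under $\mathcal G$. Suppose that it identifies two vertices $a\prec b$. For any $x,y$ there is $z$ such that $(x,z)$ and $(y,z)$ both lie in the orbit of $(a,b)$, so the endomorphism is constant. If $\Gamma_n$ has a constant endomorphism, every solvable instance has a one-vertex solution.

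Otherwise our endomorphism is injective, so deleting all edges from a solution leaves a solution. Moreover, $\Gamma_n[Q]$ has an injective binary polymorphism, so the edgeless diagrams of each constraint are closed under intersection. The algorithm above, restricted to these diagrams, finds an edgeless solution.
\end{proof}

\begin{proposition}\label{prop:LP}
The problem in Theorem~\ref{thm:turan} is in P if $\frac ak\binom m2>\ex(m,K_n)$.
\end{proposition}
\begin{proof}
Introduce an unknown $z_{xy}=z_{yx}\in[0,1]$ for each pair of variables, with $z_{xx}=0$. For each constraint require $\sum_{i}z_{x_iy_i}\ge a$. For each set of $m$ variables require that the sum over its pairs be at most $\ex(m,K_n)$. This linear program has polynomial size. A solution in $(H_n,R_{a,k})$ pulls back to a $K_n$-free graph on the variables, which is a feasible point.

Given any feasible point, join $x$ and $y$ if $z_{xy}\ge a/k$. Every constraint then contains an edge. A $K_m$ would have total weight at least $\frac ak\binom m2$, which is too large. So we obtain a solution in $(H_m,R_{1,k})$.
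\end{proof}

\section{Summary}\label{sec:summary}

\subsection{Proofs of the main results}
The following is Theorem~\ref{thm:main} with the border made explicit.

\begin{theorem}\label{thm:detailed}
Let $\Psi$ be a finite set of graph formulas and let $3\le n\le m<\omega$. If $\Gamma_n$ satisfies \textup{(T1)} or \textup{(T2)}, then $\CSP(\Gamma_n)$ and $\PCSP(\Gamma_n,\Gamma_m)$ are in P. Otherwise $\PCSP(\Gamma_n,\Gamma_m)$ is NP-hard.
\end{theorem}
\begin{proof}
In the first case, the known algorithm for $\CSP(\Gamma_n)$ also solves the promise problem. In the second case, combine Propositions~\ref{prop:nostat} and~\ref{prop:criterion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $n\ge3$ exceed all arities in $\Psi$. If $\Gamma_n$ satisfies (T1) or (T2), then Proposition~\ref{prop:least} gives~(1). Otherwise, given $g$, choose $m\ge n$ larger than $g(j)$ for all $j<n$. On an instance with a $K_n$-free solution, an algorithm as in~(2) returns a $K_m$-free solution, and this can be verified in polynomial time. So it would solve $\PCSP(\Gamma_n,\Gamma_m)$, which is NP-hard.
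\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
Item~(1) follows from Proposition~\ref{prop:LP} and Tur\'an's theorem, by which $\ex(m,K_n)/\binom m2$ tends to $1-\frac1{n-1}$.

For~(2), let $q:=n-1$. Divide the edges of a perfect matching on $2k$ vertices into $q$ classes of size at most $\lceil k/q\rceil$, indexed by $\Z_q$. Let $G_c$ be the matching without class $c$. Each $G_c$ has at least $\lfloor k(1-1/q)\rfloor\ge a$ edges, and no edge belongs to all of them. By Proposition~\ref{prop:common}, for large $p$ every stationary canonical map sends some tuple that satisfies $R_{a,k}$ at every $M$ to a tuple without edges. So no such map is a homomorphism. Now apply Lemma~\ref{lem:can} and Proposition~\ref{prop:criterion}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
The formula $E(x,y)\vee E(u,v)$ shows that $m$ must be finite in Theorem~\ref{thm:main}. It also shows that the theorem contains approximate graph colouring. Given a graph $G$, impose the constraint $E(x,z)\vee E(y,z)$ for every edge $xy$ and every vertex $z$. A proper $3$-colouring of $G$ is a solution in $K_3$, which is $K_4$-free. Conversely, take a maximal clique $c_1,\dots,c_r$ in the image of a $K_m$-free solution. Colour each vertex of $G$ by an index $i$ such that its image is not adjacent to $c_i$. This is a proper colouring with fewer than $m$ colours.

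The other family of homogeneous graphs treated in~\cite{BMPP} consists of the disjoint unions of cliques, that is, of equivalence relations. There the analogue of Theorem~\ref{thm:main} for the number of classes fails, unless $\mathrm P=\mathrm{NP}$. Let $\psi(x_1,x_2,x_3,x_4,y)$ say:
\begin{quote}
if the five elements meet at most two classes, then $y$ is equivalent to exactly two of the $x_i$, and not to $x_1$.
\end{quote}
With two classes, this expresses positive 2-in-4-SAT, so its CSP is NP-complete. With four classes allowed, replace each constraint by the equations
\[x_1+x_2+x_3+x_4=2,\qquad x_1+y=1\]
over $\Z_4$. A solution with two classes solves them in $\{0,1\}$. Conversely, read any solution of the equations as an assignment of classes. In each constraint $y-x_1$ is odd. If only two values occur and $j$ of the $x_i$ equal $y$, then $j(y-x_1)=2$ in $\Z_4$, so $j=2$. Hence $\psi$ holds, and a solution with four classes can be found in polynomial time.

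\section{Outlook}\label{sec:outlook}
For reducts of Henson graphs, relaxing the clique bound by a constant does not move the border of tractability. For equivalence relations, relaxing the number of classes does, and it would be interesting to know for exactly which formulas. Above the Tur\'an density, Theorem~\ref{thm:turan} does not determine the least $m$ for which the problem is tractable. Finally, we have treated only constant $m$. How fast may $m$ grow with the size of the instance before one of the hard problems of Theorem~\ref{thm:main} becomes easy?

\end{document}
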